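# Computing Positive Parametrizations of Flux Cones in Polynomial Time Without Network Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly reversible deficiency zero translation gives, through the matrix-tree theorem, a compact positive parametrization of the steady state fluxes of a reaction network. Many networks have no such translation. We show that a compact parametrization exists regardless. For any integer stoichiometric matrix whose kernel has dimension $d$ and contains a positive vector, we construct in polynomial time an arithmetic circuit without subtraction which computes a diffeomorphism from $\mathbb R^d_{>0}$ onto the set of positive fluxes. No elementary flux modes are enumerated.

This gives a bijective positive parametrization of the steady states of any mass-action system which has a positive flux and whose kinetic-order deficiency, defined without translation, is zero. If these hypotheses are checked after merging reactions with a common source, the rate constants must be given rational numbers. Otherwise they may be symbolic. The circuits have polynomial size but may have exponential degree.

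## 1 Introduction

Under mass-action kinetics, a chemical reaction network (CRN) determines a system of polynomial differential equations. Its positive steady states are most easily studied through a *positive parametrization*, a formula which produces all of them from unconstrained positive parameters. Such formulas are the input to the multistationarity criteria of [3, 4]. The basic task is to parametrize the positive fluxes, that is, the vectors $v>0$ with $\Gamma v=0$, where $\Gamma$ is the stoichiometric matrix.

The classical approach writes a flux as a combination of elementary flux modes [2], and the toric moment map turns this into a bijection [8, §4.2]. The number of modes can be exponential. Polytopes are also known to be images of rational maps which use subtraction [6].

Network translation [13] offers a shorter formula. If a network has a weakly reversible deficiency zero translation, its fluxes are given by tree constants. When the kinetic-order deficiency is also zero, so are its steady states [16]. Tree constants can be evaluated with polynomially many operations and no subtraction [7].

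Johnston and Burton [15] search for such a translation by listing the elementary flux modes and solving a binary program. They found one for 176 of 508 models. Later work gives other search methods and more general translations [10, 14, 20]. Müller and Regensburger [17] obtain steady states directly from a polytope of fluxes, which then has to be parametrized.

In this paper, we prove that every nonempty positive flux cone has a bijective subtraction-free parametrization of polynomial size, and that it can be found in polynomial time. To our knowledge, no polynomial bound was known for general $\Gamma$, even for subtraction-free parametrizations which are only onto.

Consider, for example, the polymerization network
$$X_i+X_j\rightleftharpoons X_{i+j}\quad(i+j\le n),\qquad \emptyset\rightleftharpoons X_i\quad (i\le n).\tag{1}$$
It has exponentially many elementary flux modes and no deficiency zero structural translation. Our construction parametrizes its positive fluxes with a number of operations polynomial in $n$.

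Section 2 gives the background. Section 3 states and proves the main results. Section 4 contains examples, and Section 5 discusses limitations. Appendix A supplies a numerical subroutine.

We use the following notation.

- Logarithms, exponentials, quotients and the product $\circ$ of vectors are coordinatewise. The norm $\|\cdot\|$ is the maximum norm or its operator norm.
- The sorted coordinates of $w\in\mathbb R^r$ are $w_{(1)}\ge\dots\ge w_{(r)}$.
- $N\ge2$ is the bit length of the input. We write $a\lesssim b$ if $a\le 2^{N^c}b$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A quantity is *moderate* if its absolute value is $\lesssim1$.
- Implied constants do not depend on accuracy parameters which are still to be chosen.

## 2 Background

### 2.1 Chemical Reaction Networks

Consider a CRN with $m$ species and reactions $y_j\to y_j'$, $j=1,\dots,r$. The stoichiometric matrix $\Gamma$ has columns $y_j'-y_j$, and the source matrix $Y$ has columns $y_j$. The mass-action system is
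$$\dot x=\Gamma(\kappa\circ x^Y),\qquad (x^Y)_j=x^{y_j},\quad \kappa\in\mathbb R^r_{>0}.$$

Put $L=\ker\Gamma$, $d=\dim L$ and $L_+=L\cap\mathbb R^r_{>0}$. Linear programming decides whether $L_+$ is empty, in which case there are no positive steady states. We assume $L_+\ne\emptyset$ and compute an integer vector $g\in L_+$. We also compute an integer matrix $E$ whose columns are a basis of $L$, the first $d-1$ having coordinate sum zero.

### 2.2 Elementary Flux Modes and Structural Translation

The *elementary flux modes* generate the extreme rays of $L\cap\mathbb R^r_{\ge0}$. By Cramer's rule they can be taken integral, with entries at most a moderate number $K$. Every nonnegative flux is a nonnegative combination of at most $r$ of them.

A set $F\subseteq\{1,\dots,r\}$ is a *support* if it is the support of a nonnegative flux. Every set $F$ contains a largest support $F^\circ$. Linear programming finds an integer flux $g_F\ge0$ with support $F^\circ$ in polynomial time.

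A *structural translation* is another network with the same $\Gamma$ [15]. If it has deficiency zero, then $L$ is the space of circulations of its reaction graph. Every elementary flux mode is then a multiple of a zero-one vector.

### 2.3 Circuits

**Definition 1.** A *subtraction-free circuit* is a straight-line program which starts from positive inputs and nonnegative rational constants and uses addition, multiplication, and division by nonzero functions. A *piecewise linear (PL) circuit* starts from real inputs and $0$ and uses addition, rational multiples, $\min$ and $\max$. The size of a circuit counts its gates and the bits of its constants.

All circuits below are constructed in polynomial time. Powers with moderate exponents are computed by repeated squaring.

PL circuits can sort, and can compute $\operatorname{clip}(y,a,b)=\min(\max(y,a),b)$. A *bit of amplitude* $a\ge0$ is a number in $\{0,a\}$. By De Morgan's laws, a Boolean circuit can be run on such bits using negations $a-b$ at the inputs and only $\min$ and $\max$ afterwards. We freely convert polynomial-time algorithms into Boolean circuits.

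### 2.4 Logarithmic Coordinates

For $k\in\mathbb R^r_{>0}$ and $b\in\mathbb R^d$ there is a unique $x\in L$ with $E^T(x/k)=b$. Uniformly in $k$,
$$\|x/k\|\lesssim\|b\|.\tag{2}$$
Indeed, with $V=\operatorname{diag}(1/k)$ we have $x/k=VE(E^TVE)^{-1}b$. The matrix $(E^TVE)^{-1}E^TV$ is a convex combination of the inverses of the nonsingular $d\times d$ submatrices of $E$, padded with zero columns [1].

For $w\in\mathbb R^r$, the strictly convex function $\sum_je^{u_j}$ has a unique minimizer $w^*$ on $w+L^\perp$. The minimum exists because $g\cdot u$ is constant there. The point $w^*$ is the only point of this coset whose exponential lies in $L$. Together with (2), this gives the classical fact [11] that
$$L_+\to\mathbb R^d,\qquad v\mapsto E^T\log v\tag{3}$$
is a diffeomorphism.

With $v=e^{w^*}$, the derivative of $w\mapsto w^*$ is the projection $P$ onto $\{x/v:x\in L\}$ along $L^\perp$. By (2), $\|P\|\lesssim1$. Hence the correction
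$$R(w)=w^*-w\in L^\perp$$
has a moderate Lipschitz constant. It vanishes on $\log L_+$, is unchanged when a constant is added to all coordinates, and satisfies $R(w+u)=R(w)-u$ for $u\in L^\perp$. For rational $w$ it can be computed to any precision in polynomial time (Appendix A).

## 3 Main Results

### 3.1 Parametrization Theorem

**Theorem 2.** Let $\Gamma$ be an integer matrix with $L_+\neq\emptyset$. In time polynomial in the bit length of $\Gamma$, one can construct a subtraction-free circuit which computes a diffeomorphism
$$\phi:\mathbb R^d_{>0}\to L_+.$$
Moreover, $(t_1,\dots,t_{d-1})\mapsto\phi(t_1,\dots,t_{d-1},1)$ meets every ray of $L_+$ exactly once.

For every CRN with a positive flux, $(t,x)\mapsto(\phi(t)/x^Y,x)$ is therefore a bijective parametrization of all pairs $(\kappa,x)$ in which $x$ is a positive steady state for $\kappa$.

To treat prescribed rate constants, write the system as $\dot x=A(c\circ x^Y)$ in one of two ways:

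1. Take $A=\Gamma$ and $c=\kappa$, which may be symbolic.
2. For given rational $\kappa$, collect the terms with a common source, and take $c=\mathbf 1$.

In this subsection, $r$ is the number of columns of $A$ and $d=\dim\ker A$. The *blocks* are the classes of the finest partition of the columns over which $\ker A$ is a direct sum. They can be read from the reduced row echelon form. Suppose there are $\ell$ blocks, and let $\tilde S$ be spanned by the differences of sources within blocks. We call
$$\tilde\delta=r-\ell-\dim\tilde S$$
the *kinetic-order deficiency*. This is the monomial dependency of [17]. It needs no translation, since blocks take the place of linkage classes.

**Corollary 3.** Suppose that $\ker A$ contains a positive vector and $\tilde\delta=0$. In polynomial time one can construct a subtraction-free circuit $\psi$ and rational matrices $H,B$ such that, for every $c>0$, the formula
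$$\log x=H\log(\psi(t)/c)+B\log\tau,\qquad t\in\mathbb R_{>0}^{d-\ell},\quad\tau\in\mathbb R_{>0}^{m-r+\ell},$$
gives every positive steady state exactly once.

*Proof.* Apply the last statement of Theorem 2 to each block, after clearing denominators, and concatenate the results to get $\psi$. Then $x>0$ is a steady state if and only if $c\circ x^Y$ is proportional on each block to $\psi(t)$ for some $t$. This $t$ is unique.

Let $Z$ be the $(r-\ell)\times r$ matrix which subtracts the first coordinate of each block from the others. The condition reads $ZY^T\log x=Z\log(\psi(t)/c)$. Since $\tilde\delta=0$, the matrix $ZY^T$ has a right inverse $G$. Take $H=GZ$, and let the columns of $B$ be a basis of $\ker(ZY^T)$. ∎

### 3.2 Main Theory

If $\Gamma=0$, the identity proves Theorem 2. We assume $\Gamma\ne0$, so that $r\ge2$.

The *gaps* of $w\in\mathbb R^r$ are the numbers $w_{(l)}-w_{(l+1)}$. A positive gap is *good* if the set of coordinates above it is a support, and *bad* otherwise. Let $\beta(w)$ be the sum of the bad gaps.

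**Lemma 4.**

(a) If $v\in L_+$, every gap of $\log v$ larger than $\log(rK)$ is good. For all $w$, we have $\beta(w)+1\asymp\|R(w)\|+1$.

(b) The limit $R_\infty(w)=\lim_{\tau\downarrow0}\tau R(w/\tau)$ exists, and $\|R_\infty(w)-\tau R(w/\tau)\|\lesssim\tau$.

(c) Split the coordinates into an ordered list of layers, and let $w'-w$ be constant on each layer. Suppose that in both $w$ and $w'$ each layer lies at least $2\|R(w)\|+G$ above the next, where $G\ge\log(2rK)$. Then $\|R(w')-R(w)\|\lesssim e^{-G}$.

*Proof.* In each part, write the relevant flux as $v=\sum_i\lambda_ie_i$, with at most $r$ integral modes and $\lambda_i>0$.

(a) A mode which uses a coordinate $j'$ below the gap has $\lambda_i\le v_{j'}$. Together, such modes contribute less than $v_j$ to each coordinate $j$ above the gap. The remaining modes are supported above the gap and cover that set, so the gap is good.

It follows that every gap of $w$ larger than $2\|R(w)\|+\log(rK)$ is good. This bounds $\beta(w)$.

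Conversely, closing the bad gaps moves $w$ by at most $\beta(w)$. The resulting vector has values $c_1>c_2>\cdots$, and its superlevel sets $F_1\subset F_2\subset\cdots$ are supports. It is within moderate distance of $\log\sum_ie^{c_i}g_{F_i}$, where $R$ vanishes. The Lipschitz bound finishes the proof.

(b) Put $y=w/\tau$ and $v=e^{y^*}$. The derivative of $\tau R(w/\tau)$ in $\tau$ is $y^*-Py=(I-P)y^*$. The projection $P$ fixes $u=(\sum_i\lambda_i\log\lambda_i\,e_i)/v$. For fixed $j$, the numbers $p_i=\lambda_ie_{ij}/v_j$ sum to one, and
$$u_j-y_j^*=\sum_{i:\,p_i>0}p_i\log(p_i/e_{ij}).$$
Thus $\|u-y^*\|\le\log(rK)$. The derivative is therefore moderate, which proves both claims.

(c) Put $v=e^{w+R(w)}$ and $k=e^{w'+R(w)}$. The ratio $k/v$ is constant on layers. Let $c_i$ be its value on the lowest layer used by $e_i$, and put $v'=\sum_ic_i\lambda_ie_i\in L$.

Compare $v'_j$ with $k_j=(k_j/v_j)\sum_i\lambda_ie_{ij}$. A mode whose lowest layer contains $j$ contributes equally to both. If its lowest layer is below that of $j$, and it uses $j'$ there, then
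$$\lambda_i\le v_{j'}\le e^{-G}v_j,\qquad c_i\lambda_i\le k_{j'}\le e^{-G}k_j.$$
Both contributions are then at most $Ke^{-G}k_j$. Hence $\|v'/k-\mathbf 1\|\le rKe^{-G}\le1/2$. Since $R(\log v')=0$, we get $\|R(\log k)\|\lesssim e^{-G}$. Finally, $R(\log k)=R(w')-R(w)$. ∎

The next lemma uses the standard device of taking a median over shifted grids; see [5].

**Lemma 5.** Let $f$ be a vector-valued function on $[-1,1]^p$ with a moderate Lipschitz constant, computable at rational points to any precision in polynomial time. Let $1/\eta$ be moderate. There is a PL circuit $\tilde f$ with
$$\|\tilde f(y,a)-af(y/a)\|\le\eta a\qquad\text{whenever }a>0,\ \|y\|\le a/4.$$
In this circuit, only the input $a$ is multiplied by nonintegers.

*Proof.* For $u\in[0,a)$, repeat $q$ times the assignments
$$b=\operatorname{clip}(M(u-a/2),0,a),\qquad u\leftarrow2u-b.$$
This produces the first $q$ binary digits of $u/a$, with amplitude $a$, provided that $u/a$ is at distance at least $1/M$ from $2^{-q}\mathbb Z$.

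Take $M=2^{q+2}(2p+1)$. For each $l=0,\dots,2p$, extract digits from the $p$ numbers
$$y_i+a/2+al2^{-q}/(2p+1).$$
Each coordinate violates the proviso for at most one $l$, so at least $p+1$ copies are correct.

In each copy, a Boolean circuit approximates $f$ at the encoded point minus $\frac12\mathbf 1$. An output bit $b$ of place value $2^h$ contributes $2^hb$ if $h\ge0$ and $\min(b,2^ha)$ otherwise. Positive and negative parts are output separately. For polynomial $q$, the correct copies have error at most $\eta a$. So does the coordinatewise median of all copies. ∎

Approximation alone cannot give the exact identity $\Gamma\phi=0$. The following lemma supplies exactness.

**Lemma 6.** Let $A$ be an integer matrix whose kernel contains a positive vector. Let a Boolean circuit compute, in binary, a map $f$ from $\{0,1\}^p$ to nonnegative integer vectors in $\ker A$. There is a subtraction-free circuit $\hat f$, without division and with inputs $z$ and $\bar z=\mathbf 1-z$, such that:

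1. $A\hat f(z)=0$ for all $z\in[0,1]^p$;
2. $\hat f=f$ on $\{0,1\}^p$;
3. the Lipschitz constant of $\hat f$ on $[0,1]^p$ is moderate in the size of the data.

*Proof.* Represent each wire by a pair $(y,\bar y)$ with sum one. Negation swaps the pair. The gates AND and XOR become
$$(yy',\ \bar y+y\bar y')\qquad\text{and}\qquad(y\bar y'+\bar yy',\ yy'+\bar y\bar y').$$
Each gate at most doubles the Lipschitz constant. Reading the output wires with their place values gives a vector $u(z)\ge0$ which equals $f$ at Boolean points.

We may assume that the rows of $A$ are independent. For row $i$, split $(Au)_i$ into the sums over the positive and over the negative entries of that row. Expanding these entries in binary writes each sum, up to sign, as a sum of wires with weights $2^h$.

Treat each of the two sums as follows. For $h=0,1,\dots$, while two wires have weight $2^h$, replace them by their XOR with weight $2^h$ and their AND with weight $2^{h+1}$. The value does not change, because
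$$y+y'=(y\bar y'+\bar yy')+2yy'$$
holds for all real $y,y'$. The number of wires stays constant, and each nonempty level keeps one wire. The process therefore ends after polynomially many steps.

The two sums now have the form $\sum_h2^hs_h$ and $\sum_h2^hs_h'$, with missing wires set to zero. Hence
$$(Au)_i=\xi_i^+-\xi_i^-,\qquad \xi_i^+=\sum_h2^hs_h\bar s_h',\qquad \xi_i^-=\sum_h2^h\bar s_hs_h'.$$
At a Boolean point the two sums are equal, so their binary digits agree and $\xi^+=\xi^-=0$.

There are nonnegative rational matrices $B^\pm$ with $AB^\pm=\pm I$. To find them, take any solution and add a large positive kernel vector to each column. Then $\hat f=u+B^-\xi^++B^+\xi^-$ has the three properties. ∎

We use Lemma 6 to produce exact fluxes at every scale present in a given vector.

**Lemma 7.** There is a subtraction-free circuit which maps $k\in\mathbb R^r_{>0}$ to a nonnegative matrix $W$ with columns in $L$ and entries $W_{jl}\lesssim k_j$. If $k$ is coordinatewise within a factor $2$ of a point of $L_+$, then every $x\in L$ equals $Wy$ for some $y$ with $\|y\|\lesssim\|x/k\|$.

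*Proof.* *Projections onto faces.* For a set $F$, put $H=F^\circ$ and let $\bar H$ be its complement. Start from $\Gamma_H^\dagger\Gamma_{\bar H}$, where subscripts select columns and $\dagger$ is the pseudoinverse. Add a multiple of $g_F$ to each column to obtain a nonnegative matrix $J$.

The map $x\mapsto(x_H+Jx_{\bar H},0)$ preserves $L$, since $\Gamma_{\bar H}x_{\bar H}\in\operatorname{im}\Gamma_H$ for $x\in L$. Let $M(F)$ be its matrix multiplied by a common denominator $\nu_F\ge1$. It is computable in polynomial time.

The linear equations $\Gamma ME=0$ in the entries of $M$ have the positive solution $g\mathbf 1^T$. Lemma 6 therefore extends $M(F)$ to a nonnegative matrix $\hat M(z)$ which preserves $L$ for all $z\in[0,1]^r$.

*Selecting the faces.* Let $F_i$ consist of the $i$ largest coordinates of $k$, with ties broken by index, and put $\rho_i=k_{(i+1)}/k_{(i)}$. Let $S_i$ be the elementary symmetric polynomials, which have small subtraction-free circuits. With $u_j=k_j^{2r+1}$, compute
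$$\lambda_i=\frac{S_i(k)}{S_{i-1}(k)}\asymp k_{(i)}\quad(i\le r),\qquad
\epsilon_i=\frac{S_{i+1}(u)S_{i-1}(u)}{S_i(u)^2}\asymp\rho_i^{2r+1}\quad(i<r).$$
For $i<r$, compute also
$$z_j^{(i)}=\frac{u_jS_{i-1}(u_{\setminus j})}{S_i(u)},\qquad \bar z_j^{(i)}=\frac{S_i(u_{\setminus j})}{S_i(u)},$$
where $u_{\setminus j}$ omits $u_j$.

Every monomial of $S_i(u)$ other than that of $F_i$ is at most $\rho_i^{2r+1}$ times that of $F_i$. Thus $\|z^{(i)}-\mathbf 1_{F_i}\|\lesssim\epsilon_i$. The matrices $\hat M_i=\hat M(z^{(i)})$ and $M_i=M(F_i)$ consequently satisfy $\|\hat M_i-M_i\|\lesssim\epsilon_i$.

*Reducing the error in small coordinates.* Fix $i<r$. Start with $T_i=\hat M_i$ and $\delta_i=\epsilon_i$. For $l=i+1,\dots,r-1$, put
$$T_l=\frac{\epsilon_lT_{l-1}+\delta_{l-1}\hat M_lT_{l-1}}{\epsilon_l+\delta_{l-1}},\qquad
\delta_l=\frac{\epsilon_l\delta_{l-1}}{\epsilon_l+\delta_{l-1}}.$$
Each $T_l$ preserves $L$, and $\delta_l\asymp\min(\epsilon_i,\dots,\epsilon_l)$.

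We claim that $T_l=c_lM_i+\Xi_l$, where $1\le c_l\lesssim1$, every row of $\Xi_l$ is $\lesssim\delta_i$, and row $j$ is $\lesssim\delta_h$ whenever $i\le h\le l$ and $j\notin F_h^\circ$.

This holds for $l=i$. For the inductive step, put $\alpha=\delta_{l-1}/(\epsilon_l+\delta_{l-1})$. Replacing $\hat M_l$ by $M_l$ changes $T_l$ by $\lesssim\alpha\epsilon_l=\delta_l$. The rows of $T_{l-1}$ outside $F_l^\circ$ are $\lesssim\delta_{l-1}$, because the sets $F_h^\circ$ increase with $h$. After the replacement there are two cases.

- A row outside $F_l^\circ$ is multiplied by $1-\alpha$, and $(1-\alpha)\delta_{l-1}=\delta_l$.
- A row in $F_l^\circ$ is multiplied by $1-\alpha+\alpha\nu_{F_l}$ and then changed by $\lesssim\delta_{l-1}$.

This proves the claim. The implied constants grow by a fixed moderate factor at each of fewer than $r$ steps, so they remain moderate.

Let $E_+$ be a positive integer matrix with moderate entries whose columns span $L$. Put $W^{(i)}=\lambda_iT_{r-1}E_+$. If coordinate $j$ has position $h+1>i$ in the sorted order, then
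$$\delta_h\lesssim\min(\rho_i,\dots,\rho_h)^{2r+1}\le\rho_i^{r+1}k_j/k_{(i)}.$$
For $j\in F_i$, the number $\delta_i$ obeys the same bound. Consequently
$$\text{row }j\text{ of }\ W^{(i)}-\lambda_ic_{r-1}M_iE_+\ \text{ is }\lesssim\rho_i^{r+1}k_j.\tag{4}$$
Put $W^{(r)}=\lambda_rE_+$ and $W=[W^{(1)}\cdots W^{(r)}]$. By (4), $W_{jl}\lesssim k_j$.

*Spanning.* Let $x\in L$ with $\|x/k\|\le1$, and let $\tau<1/(4rK)$. List the indices with $\rho_i\le\tau$, followed by $r$, as $i_1<\dots<i_p=r$, and put $i_0=0$. Since $k$ is within a factor $2$ of a positive flux, Lemma 4(a) shows that each $F_{i_h}$ is a support.

Let $P_h=M(F_{i_h})/\nu_{F_{i_h}}$ and $P_0=0$, so that $P_p=I$. For $h<p$, the formula for $M(F)$ gives $\|x-P_hx\|\lesssim k_{(i_h+1)}$. The fluxes $x_h=P_hx-P_{h-1}x$ sum to $x$, are fixed by $P_h$, and satisfy
$$\|x_h\|\lesssim k_{(i_{h-1}+1)}\le\tau^{-r}k_{(i_h)}.$$
Express each $x_h$ in the columns of $E_+$ and use (4). We obtain $y$ with $\|y\|\lesssim\tau^{-r}$ and $\|(x-Wy)/k\|\lesssim\tau$.

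Fix $\tau$, with $1/\tau$ moderate, so that the last quantity is at most $1/2$. The remainder lies in $L$. Repeating the argument and summing a geometric series proves the lemma. ∎

### 3.3 Computing the Parametrization

We prove Theorem 2 by approximately inverting (3), after a small change of coordinates. The approximation must be uniform over all parameter values, and its output must lie exactly in $L$. There are three steps:

1. Find the logarithms of the fluxes up to a moderate error.
2. Make this error small.
3. Apply a subtraction-free Newton iteration whose outputs lie in $L$.

Step 1 follows Tardos's idea of settling one scale in each round [18]. The decomposition into layers in Lemma 7 is related to [19]. Absorbing a small negative term into a positive one, as in Step 3, is familiar from monotone arithmetic complexity [12].

#### Step 1: Computing Orders of Magnitude

Put $w^\infty=w+R_\infty(w)$ and $\operatorname{err}(w)=\|R_\infty(w)\|$. By Lemma 4, $R_\infty$ is positively homogeneous, has a moderate Lipschitz constant, and is computable to any precision in polynomial time. Also $\operatorname{err}\asymp\beta$. The vector $w^\infty$ depends only on $w+L^\perp$ and has no bad gaps. Let $\Pi$ be the orthogonal projection onto $L^\perp$.

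*Reducing the error.* The numbers
$$b_j^{(l)}=\operatorname{clip}(w_j-w_{(l+1)},\,0,\,w_{(l)}-w_{(l+1)})$$
are bits which indicate the set above the $l$-th gap. Their amplitude is that gap. A PL circuit can therefore compute $\beta(w)$. It can also compute the vector
$$(C_\sigma w)_j=\sum_l\min(b_j^{(l)},\sigma),$$
in which all gaps larger than $\sigma$ are reduced to $\sigma$ and the least coordinate is zero.

Take $\sigma$ to be a fixed moderate multiple of $\beta(w)$ with $\sigma\ge3\operatorname{err}(w)$. Applying Lemma 4(c) to $w/\tau$ and $C_\sigma w/\tau$, and letting $\tau\to0$, gives $R_\infty(C_\sigma w)=R_\infty(w)$. Apply Lemma 5 to $f=R_\infty$ and define
$$\mathcal B(w)=w+\Pi\tilde f(C_\sigma w,4r\sigma).$$
If $\beta(w)=0$, then $\mathcal B(w)=w$. For any prescribed $\eta$ with $1/\eta$ moderate, sufficient accuracy in Lemma 5 gives
$$\mathcal B(w)\in w+L^\perp,\qquad \operatorname{err}(\mathcal B(w))\le\eta\operatorname{err}(w).\tag{5}$$
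Since $w$ is unbounded, repeating (5) is not enough. We also need an exact operation.

*Leveling.* Call an ordered partition of the coordinates *admissible* if its initial unions are supports. Let $Z$ subtract from each coordinate the coordinate of least index in its class, so that $Z^2=Z$.

For an admissible partition, $Z$ is injective on $L^\perp$. Indeed, if $u\in L^\perp$ is constant on classes, pairing it with $g_F$ for the successive initial unions $F$ shows that each constant is zero. We can therefore compute a rational matrix $Q$, with columns in $L^\perp$, such that $QZu=u$ on $L^\perp$. For every $w$,
$$(w-QZw)-w^\infty=-QZw^\infty.\tag{6}$$

The denominator $\nu$ of $Q$ depends on the partition, and the circuit will only be able to select dyadic coefficients. For an integer $q$ to be fixed, define $\varepsilon$ by $1-\varepsilon=\nu\lfloor2^q/\nu\rfloor2^{-q}$. Then $0\le\varepsilon\lesssim2^{-q}$, and both $\varepsilon$ and $(1-\varepsilon)Q$ are dyadic. With $w'=w-\varepsilon Zw$,
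$$w'-QZw'=w-\varepsilon Zw-(1-\varepsilon)QZw.\tag{7}$$

Let $\gamma_1(w)\ge\dots\ge\gamma_{r-1}(w)$ be the gaps sorted by size, and put $\gamma_r=0$. Each is $2$-Lipschitz. For $1\le i<r$ we implement (7) for the partition obtained by cutting at the $i$ largest gaps.

Put $a=\gamma_i(w)-\gamma_{i+1}(w)$. The bits $\operatorname{clip}(b_j^{(l)}-\gamma_{i+1}(w),0,a)$ have amplitude $a$ and encode this partition. The vectors $\varepsilon Zw$ and $(1-\varepsilon)QZw$ are combinations of differences $y=w_j-w_{j'}$ within classes. A Boolean circuit computes the binary digits of their coefficients, or zeros if the partition is not admissible. A digit $b$ of place value $\pm2^h$ contributes $\pm2^h\operatorname{clip}(y,-b,b)$.

Call the two resulting vectors $p_i$ and $p_i'$, and put
$$\mathcal A_i(w)=w-p_i-\Pi p_i'.$$
We always have $\|p_i\|\lesssim2^{-q}a$ and $\|p_i'\|\lesssim a$. If $a>0$, the partition is admissible, and all differences within classes are at most $a$, then $\mathcal A_i(w)$ equals (7).

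*The rounds.* Given $\theta\in\mathbb R^d$, start with $w=E(E^TE)^{-1}\theta$. Apply the fixed linear map $I-QZ$ for the partition with one class. Then apply
$$\mathcal B,\ \mathcal A_1,\ \mathcal B,\ \dots,\ \mathcal A_{r-1},\ \mathcal B.$$
We claim that, for small $\eta$ and large $q$, the $i$-th application of $\mathcal B$ results in
$$\operatorname{err}(w)\le\gamma_i(w)/(16r).\tag{8}$$

It suffices to show that $\operatorname{err}(w)\lesssim\gamma_i(w^\infty)$ just before that application. Then (5) reduces the error to at most $\gamma_i(w^\infty)/(32r)$, and (8) follows because $\gamma_i$ is $2$-Lipschitz. For $i=1$ the required bound follows from (6).

Assume (8) for some $i<r$, and put $\gamma=\gamma_i(w)$ and $z=\mathcal A_i(w)^\infty$. We must show that $\operatorname{err}(\mathcal A_i(w))\lesssim\gamma_{i+1}(z)$. If $\gamma=0$, then $\mathcal A_i(w)=w$ and the error is zero. Otherwise, only $p_i$ changes the coset, so for large $q$
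$$\|z-w\|\le\gamma/(8r).$$
The gaps of $z$ and $w$ thus differ by at most $\gamma/(4r)$. There are two cases.

- Suppose $\gamma_{i+1}(w)>\gamma/(2r)$. Then $\gamma_{i+1}(z)\ge\gamma/(4r)$, while $\|\mathcal A_i(w)-z\|\lesssim\gamma$.
- Suppose $\gamma_{i+1}(w)\le\gamma/(2r)$. Then the $i$ largest gaps of $z$ and of $w$ define the same partition. It is admissible because $z$ has no bad gaps. Differences of $w$ within classes are at most $\gamma/2\le a$, so $\mathcal A_i(w)$ equals (7). By (6), applied to $w'$, the error is $\|QZz\|\lesssim\gamma_{i+1}(z)$.

This proves (8). Since $\gamma_r=0$, the final vector $w(\theta)$ satisfies $\operatorname{err}(w)=0$, and so $\|R(w)\|\lesssim1$. By construction,
$$E^Tw(\theta)=\vartheta(\theta),\qquad\text{where }\ \vartheta(\theta)=\theta-E^T\sum_ip_i.$$

*Smoothing.* Assign a *slope bound* to each gate. An input has bound $1$, a sum has the sum of the bounds, a multiple has the bound times the absolute value of the multiplier, and $\min$ and $\max$ have the larger of the two bounds.

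Fix $\eta$. The slope bounds are then moderate independently of $q$. This is because the Boolean circuits use only $\min$ and $\max$ after their inputs, and the place values form geometric series. The place values in $p_i$ are $\lesssim2^{-q}$. We may therefore fix a polynomial $q$ for which each coordinate of $E^T\sum_ip_i$ has slope bound at most $1/4$.

Let $D$ be the product of the denominators of all multipliers in the circuit, and set $\theta=D\log t$. Process the gates in order. Represent each value as $D'$ times the logarithm of a subtraction-free function of $t$, where $D'$ is the product of the denominators not yet used. Sums and rational multiples are represented exactly by products and integer powers.

Replace $\max(y,y')$ by $D'\log(e^{y/D'}+e^{y'/D'})$, and treat $\min$ symmetrically. Each replacement causes an error of at most $D$. Its gradient is a convex combination of the gradients of its arguments, so the slope bounds remain valid.

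We obtain smooth functions $\tilde w,\tilde\vartheta$ whose exponentials are subtraction-free in $t$, with
$$\|\tilde w-w\|\lesssim1,\qquad\|\tilde\vartheta-\vartheta\|\lesssim1,\qquad\|\partial_\theta\tilde\vartheta-I\|\le1/4.\tag{9}$$
Our target is the flux $v^*(\theta)\in L_+$ defined by $E^T\log v^*=\tilde\vartheta(\theta)$.

#### Step 2: Computing an Accurate Approximation

For $b\in\mathbb R^d$, put $u=E(E^TE)^{-1}b$ and $f(y,b)=u+R(y+u)$. Taking $b=\tilde\vartheta-E^T\tilde w$ gives
$$\log v^*=\tilde w+f(\tilde w,b).$$
By (9), both $b$ and $R(\tilde w+u)$ are moderate.

Let $1/\eta'$ be moderate. By Lemma 4(c), there is a moderate constant $\sigma$ such that replacing $\tilde w$ by $C_\sigma\tilde w$ changes $f$ by at most $\eta'$. The arguments $(C_\sigma\tilde w,b)$ lie in a cube of moderate size. Apply Lemma 5 to the rescaled function, with a constant amplitude. This gives a PL circuit in $\tilde w$ and $\tilde\vartheta$ which approximates $\log v^*$ within $2\eta'$. It has integer multipliers and moderate rational additive constants.

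We now exponentiate this circuit. Sums become products, and integer multiples become powers. A constant $e^c$ is approximated by squaring, $h$ times, a rational approximation of $e^{c/2^h}$. The maximum of positive numbers $y,y'$ is replaced by
$$\frac{y^{p+1}+y'^{\,p+1}}{y^p+y'^{\,p}},$$
which has relative error at most $1/p$. Minima are obtained by taking reciprocals.

The circuit amplifies logarithmic errors by a moderate factor, so a moderate $p$ and polynomial precision suffice. We obtain a subtraction-free vector $k(t)$ with
$$\|\log(k/v^*)\|\le3\eta'\qquad\text{for all }t.\tag{10}$$

#### Step 3: Constructing an Exact Flux

*The Newton step.* Let $k=v^*\circ e^u$, where $\|u\|$ is at most the reciprocal of a sufficiently large moderate number. Let $E_i$ be the columns of $E$. Define $x\in L$ by
$$E^T(x/k)=b,\qquad b_i=E_i\cdot\mathbf 1+e^{\tilde\vartheta_i}/k^{E_i}-1.$$
We have $e^{\tilde\vartheta_i}/k^{E_i}=e^{-E_i\cdot u}$ and $E^T(v^*/k)=E^Te^{-u}$. The terms of order zero and one agree, so $\|b-E^T(v^*/k)\|\lesssim\|u\|^2$. By (2), $x$ is positive and
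$$\|\log(x/v^*)\|\lesssim\|u\|^2.\tag{11}$$

Take $W$ from Lemma 7 and put $U=E^T\operatorname{diag}(1/k)W$. By (2) and Lemma 7, every $b'\in\mathbb R^d$ equals $Uy$ with $\|y\|\lesssim\|b'\|$. Hence $\Delta=\det(UU^T)\asymp1$. The uniqueness of $x$ gives
$$\Delta x=X,\qquad\text{where }\ X=WU^T\operatorname{adj}(UU^T)\,b.$$
The flux $\bar g=W\mathbf 1$ satisfies $\bar g\asymp k$. For the lower bound, write $v^*=Wy$ with $y$ moderate.

*Removing subtraction.* Represent a real number as $a^+-a^-$ with $a^\pm$ subtraction-free, and call $a^++a^-$ its *weight*. Sums and products are computed exactly on such pairs, and their weights add and multiply.

The entries of $U$ and $b$ have moderate weight. Compute the determinant and adjugate by the Faddeev–LeVerrier recurrence. It has $d$ steps, divides only by integer constants, and increases weights by a moderate factor in each step. Thus $\Delta$ has moderate weight and $X_j$ has weight $\lesssim k_j$. Each of these numbers is positive, and its weight is at most a moderate multiple $K'$ of its value.

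The operation
$$(a^+,a^-)\longmapsto\left(\frac{(a^+)^2}{a^++a^-},\ \frac{(a^-)^2}{a^++a^-}\right)$$
preserves the value and squares the ratio $a^-/a^+$. That ratio starts at most $1-1/K'$, so after $p$ repetitions it is at most $\exp(-2^p/K')$. Apply these repetitions to $\Delta$ and to every $X_j$, and output
$$k'_j=\frac1{\Delta^+}\Big(X_j^++\bar g_j\sum_{l\ne j}X_l^-/\bar g_l\Big).$$
This formula is subtraction-free. It equals $(X+\mu\bar g)/\Delta^+$ with $\mu=\sum_lX_l^-/\bar g_l$, so $k'$ lies exactly in $L_+$. Its relative distance from $x$ is $\lesssim\exp(-2^p/K')$.

*Iteration.* Let $n$ be a positive integer. By (11), the logarithmic errors of successive steps satisfy $\delta_{j+1}\le K''\delta_j^2+\xi$ for a moderate $K''\ge1$. Taking $p=n+\operatorname{poly}(N)$ gives $\xi\le2^{-2^n}/(4K'')$. Enlarge $K''$ so that the Newton step is valid for errors up to $1/K''$, and choose $\eta'$ in (10) so that $\delta_0\le1/(4K'')$.

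Induction gives $2K''\delta_j\le2^{-2^j}$ for $j\le n$. Let $\phi(t)\in L_+$ be the output after $n$ steps. The whole circuit has $s\le\operatorname{poly}(N,n)$ gates, and
$$\mathcal E(\theta)=E^T\log\phi(e^{\theta/D})-\tilde\vartheta(\theta)$$
satisfies $\|\mathcal E\|\lesssim2^{-2^n}$ everywhere.

*Bijectivity.* Move along a line in $\theta$ with a direction of norm one. The logarithm of the $j$-th nonzero gate has first derivative at most $2^j$ and second derivative at most $4^j$ in absolute value. For products and quotients this follows at once by induction. For sums it follows from
$$\big(\log(e^a+e^b)\big)''=\alpha a''+(1-\alpha)b''+\alpha(1-\alpha)(a'-b')^2,\qquad \alpha=\frac{e^a}{e^a+e^b}.$$

Landau's inequality states that $\sup|f'|\le2(\sup|f|\sup|f''|)^{1/2}$ on $\mathbb R$. It gives
$$\|\partial_\theta\mathcal E\|\lesssim2^{\,s-2^{n-1}}.$$
This is at most $1/4$ for some $n=O(\log N)$.

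By (9), the map $\Psi(\theta)=E^T\log\phi(e^{\theta/D})$ then has derivative within $1/2$ of the identity everywhere. The contraction principle and the inverse function theorem show that $\Psi$ is a diffeomorphism of $\mathbb R^d$. Since (3) is a diffeomorphism, so is $\phi$.

Finally, by the choice of $E$, the first $d-1$ coordinates of (3) identify the rays of $L_+$ with $\mathbb R^{d-1}$. The first $d-1$ coordinates of $\Psi(\theta_1,\dots,\theta_{d-1},0)$ again have derivative within $1/2$ of the identity, so they define a bijection. This completes the proof of Theorem 2. ∎

## 4 Examples

### 4.1 Example: Metabolic Networks with Explicit Enzymes

Take any CRN with a positive flux, and give each reaction its own enzyme:
$$y_j+Z_j\ \rightleftharpoons\ C_j\ \longrightarrow\ y_j'+Z_j.$$
Let $a_j,b_j,\kappa_j$ be the binding, unbinding and catalytic rate constants. The steady state equations are
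$$a_jz_jx^{y_j}=(b_j+\kappa_j)c_j,\qquad\Gamma(\kappa\circ c)=0.$$
By Theorem 2, every positive steady state occurs exactly once in the form
$$c_j=\frac{\phi_j(t)}{\kappa_j},\qquad z_j=\frac{(b_j+\kappa_j)\,\phi_j(t)}{a_j\kappa_j\,x^{y_j}},\qquad (t,x)\in\mathbb R^{d+m}_{>0}.$$
This formula is subtraction-free in the parameters and in all rate constants. It is constructed in polynomial time, with no further condition on the stoichiometry.

### 4.2 Example: Polymerization

Reconsider network (1) with $n\ge4$. It has $O(n^2)$ reactions, and it has a positive flux because it is reversible. The reactions $\emptyset\to X_1$, $2X_1\to X_2$ and $X_2\to\emptyset$ carry an elementary flux mode with entries $(2,1,1)$. The network therefore has no deficiency zero structural translation.

Each composition of $n-3$ into parts $1$ and $2$ gives a further mode. It imports $X_3$, extends it by imported copies of $X_1$ and $X_2$ in the given order, and exports $X_n$. The number of modes is thus exponential in $n$. Theorem 2 nevertheless gives a circuit of size polynomial in $n$.

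This example also shows why size is measured by circuits. Write any surjective subtraction-free parametrization over a common denominator as $\sum_\alpha c_\alpha t^\alpha/h(t)$, with vectors $c_\alpha\ge0$. Each $c_\alpha$ is a flux, and together they generate the closed flux cone. The expanded formula therefore has at least one monomial for every elementary flux mode. The same is true of the formula given by tree constants.

## 5 Conclusions

We have shown that the positive fluxes of any reaction network, when they exist, have a bijective subtraction-free parametrization which can be constructed in polynomial time. A weakly reversible deficiency zero translation gives a particularly simple parametrization, but it is not needed for one of polynomial size.

The construction leaves three questions open.

1. Our circuits are large, may have exponential degree, and have not been implemented. Tree constants remain the practical choice when a translation exists. Can a bijective parametrization always have both polynomial size and polynomial degree?

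2. When terms with a common source are collected, Corollary 3 requires numerical rate constants, whereas [16] allows symbolic ones for the networks it covers. Some restriction is necessary, since $\emptyset\leftarrow X\to2X$ has a positive steady state only when its two rate constants agree. Which networks admit a small circuit valid for all rate constants?

3. Theorem 2 expresses the Jacobian determinant used in [3, 4] as a circuit of polynomial size on a positive orthant. It does not decide whether that function changes sign. Can the parametrization be chosen to make that question easier?

## Appendix A: Computing the Correction $R$

We compute $w^*$ within $\eta$ in time polynomial in $N$, the bit length of $w$, and $\log(1/\eta)$. A single convex minimization determines only the largest coordinates accurately, so we fix the coordinates one at a time.

At each stage we have a rational vector $w$ and a set $J$ of fixed coordinates, initially empty. Put $A_J=\{u\in L^\perp:u_J=0\}$. Let $\hat w$ minimize
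$$h(u)=\log\sum_{j\notin J}e^{u_j}\qquad\text{on }w+A_J.$$
On the free coordinates, $A_J$ is the orthogonal complement of the projection of $L$, and that projection contains a positive vector. Section 2.4 therefore applies. The minimizer depends on $w$ with a moderate Lipschitz constant, and $\|\hat w\|\lesssim1+\|w\|$.

The function $h$ is convex and $1$-Lipschitz. It can be evaluated to any precision in polynomial time by first subtracting the largest free coordinate. The ellipsoid method minimizes such a function over a ball, within $\delta$, in time polynomial in the data and $\log(1/\delta)$ [9, §4.3].

Apply it in the coordinates of an integer basis of $A_J$, on a ball containing the minimizer. We obtain $u\in w+A_J$ with $h(u)\le h(\hat w)+\delta$. Rounding these coordinates to a fixed dyadic grid keeps all bit lengths polynomial over the $r$ stages.

The vector $(e^{\hat w_j})_{j\notin J}$ is orthogonal to $A_J$. Hence
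$$\sum_{j\notin J}\Big(e^{u_j}-e^{\hat w_j}-e^{\hat w_j}(u_j-\hat w_j)\Big)\le\delta\sum_{j\notin J}e^{u_j},$$
and every term on the left is nonnegative. Let $j$ be a largest free coordinate of $u$, and put $y=\hat w_j-u_j$. Then $1-e^y+ye^y\le r\delta$, so $|y|=O(\sqrt{r\delta})$ when $r\delta$ is small.

Add $j$ to $J$ and replace $w$ by $u$. There is a vector $a$ in the old space $A_J$ with $a_j=y$ and $\|a\|\lesssim|y|$. The new problem, started from $u+a$, has minimizer $\hat w$. By the Lipschitz bound, the new minimizer is therefore within $\lesssim\sqrt\delta$ of the old one.

The first minimizer is $w^*$. After $r$ stages the feasible set is the single point $w$, which is within $\lesssim\sqrt\delta$ of $w^*$. Choosing $\log(1/\delta)$ polynomial in $N$ and $\log(1/\eta)$ gives the required precision. ∎
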